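# A Short Unified Convergence Proof for Multi-step Inertial Gradient Methods with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Shao recently introduced two adaptive multi-step inertial methods for nonconvex optimization, AMIGls for smooth objectives and AMIPGMls for composite objectives. They established convergence to stationarity and an $O(\epsilon^{-2})$ complexity bound by a separate argument for each method. We obtain both theorems from one short descent estimate. A single length bounds the inertial step, the step without inertia and the inertial term, and sufficient descent then follows by factoring a difference of two squares. The proof needs no additional assumption. It also improves both stepsize bounds and enlarges the range of the inertial safeguard in the composite case from $\theta<\sqrt5-2$ to $\theta<1$.

**Keywords:** Nonconvex optimization, Inertial method, Proximal gradient method, Line search, Firm nonexpansiveness

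## 1 Introduction

Many models in statistical learning and signal recovery take the form

$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x), \tag{1}$$

where $f$ is smooth but need not be convex, and $h$ encodes a penalty or a constraint. The basic method for (1) is the proximal gradient method, which becomes gradient descent when $h=0$. It is often combined with backtracking [1] and with inertia, as in the heavy-ball method [11] and iPiano [10].

The methods of Wang and Shao [12] use both devices. Their trial points have the form

$$x^+=\operatorname{prox}_{\gamma h}\big(x-\gamma\nabla f(x)+\xi\big),\qquad \|\xi\|\le\theta\gamma\|G_\gamma(x)\|, \tag{2}$$

where $\xi$ is a rescaled combination of earlier displacements and $G_\gamma$ is the proximal gradient mapping. The stepsize $\gamma$ is reduced until

$$F(x^+)\le F(x)-\sigma\gamma\|G_\gamma(x)\|^2. \tag{3}$$

Their main results are [12, Theorem 3.1] for $h=0$ and [12, Theorem 4.1] for composite objectives. Each follows by summation once (3) is known for all stepsizes below a fixed threshold, so the substance of the proof is to find that threshold.

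The bound on $\xi$ is a relative error condition. For $h=0$ it is the norm condition used by Carter [4] and studied for line searches in [3]. For composite problems, Ghadimi, Lan and Zhang [6] estimate the decrease of a proximal step taken with an inexact gradient. Xie et al. [13] and Mei [7] treat convex $f$ and compare the error with the step actually taken, or with its expectation. The difficulty in (2) and (3) is that both refer to the step *without* inertia, whereas the decrease comes from the step *with* inertia.

To our knowledge, [12] contains the only earlier proofs of the two theorems. Its composite proof bounds $\|x^+-x\|$ from above and from below, estimates a cross term separately, imposes $\gamma\le1/L$ to fix the sign of a coefficient, and collects the losses in the polynomial $1-4\theta-\theta^2$. The result does not cover the parameter range of the smooth theorem, which has its own proof.

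We replace these estimates by the use of one number,

$$\rho=\big\|x^+-x-\tfrac12\xi\big\|+\tfrac12\|\xi\|.$$

It bounds the lengths of both steps, and the leading term of the descent estimate equals $\rho(\rho-\|\xi\|)$ exactly. This gives (3) whenever $\gamma L\le2(1-\theta-\sigma)$, for smooth and composite objectives alike.

The choice of $\rho$ is the contribution of this paper, and the other ingredients are known. Our starting inequality is the one in [6, Lemma 1 and proof of Theorem 2]. Writing firm nonexpansiveness as membership in a ball is standard [2, Proposition 4.2], and [7, Lemma 3.2] does the same for gradients. The final backtracking and summation argument is the usual one, also used in [12].

Section 2 collects the properties of the proximal operator that we need. Section 3 proves the theorem for AMIPGMls. Section 4 specializes it to AMIGls and compares the constants with those of [12]. Section 5 concludes.

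## 2 Notations and Preliminaries

We work in Euclidean space $\mathbb R^n$. For a proper function $h:\mathbb R^n\to(-\infty,+\infty]$ and $\gamma>0$, write $\operatorname{dom}h=\{x:h(x)<\infty\}$ and

$$\operatorname{prox}_{\gamma h}(v)=\arg\min_y\Big\{\gamma h(y)+\tfrac12\|y-v\|^2\Big\},\qquad G_\gamma(x)=\frac{x-\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x))}{\gamma}.$$

If $\nabla f$ is $L$-Lipschitz, the descent lemma [9, Lemma 1.2.3] states that

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2\qquad\text{for all }x,d. \tag{4}$$

The next lemma records the subgradient inequality and firm nonexpansiveness. For convex $h$ these are textbook facts going back to Moreau [8]. The hypothesis in [12] is instead that the proximal operator is nonexpansive, which is known to be equivalent to convexity in this setting [5, Corollary 4.4]. We include a direct verification, using Moreau's envelope, so that nothing depends on that equivalence.

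**Lemma 2.1** *Let $h$ be proper, and let $P=\operatorname{prox}_{\gamma h}$ be well defined and nonexpansive on $\mathbb R^n$. Then, for all $v,y,\xi\in\mathbb R^n$,*

$$\gamma h(y)\ge\gamma h(Pv)+\langle v-Pv,\;y-Pv\rangle, \tag{5}$$

$$\big\|P(v+\xi)-Pv-\tfrac12\xi\big\|\le\tfrac12\|\xi\|. \tag{6}$$

*Proof* The map $R=I-P$ is monotone because $P$ is nonexpansive. Let $e(v)=\gamma h(Pv)+\frac12\|Rv\|^2$ be the finite minimum value in the definition of $Pv$. Using $Pv$ as a competitor for $e(w)$, and $Pw$ as a competitor for $e(v)$, gives

$$\langle Rw,w-v\rangle-\tfrac12\|w-v\|^2\le e(w)-e(v)\le\langle Rv,w-v\rangle+\tfrac12\|w-v\|^2 .$$

Since $R$ is continuous, $\nabla e=R$, and since $R$ is monotone, $e$ is convex. Hence

$$\gamma h(y)+\tfrac12\|Rv\|^2\ge e(y+Rv)\ge e(v)+\langle Rv,y-Pv\rangle,$$

which is (5). Adding (5) for the pairs $(v,Pw)$ and $(w,Pv)$ gives $\|Pw-Pv\|^2\le\langle w-v,Pw-Pv\rangle$. With $w=v+\xi$, completing the square yields (6). □

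## 3 AMIPGMls and Convergence Analysis

We keep the hypotheses of [12, Assumption 4.1].

**Assumption 3.1** *Problem (1) has the following properties.*

1. *$f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, where $L>0$.*
2. *$h$ is proper and lower semicontinuous.*
3. *$F_{\inf}:=\inf F>-\infty$.*
4. *$\operatorname{prox}_{\gamma h}$ is well defined and nonexpansive for each $\gamma>0$.*

In [12], the raw inertial term is $\xi_k=\omega_k\sum_{j=1}^m q^{j-1}(x^{k-j+1}-x^{k-j})$ with an adaptive weight $\omega_k$, and $\widehat L_k$ is a curvature estimate truncated to $[L_{\min},L_{\max}]$. These formulas play no part in the analysis. We therefore leave both choices free, so that AMIPGMls is an instance of the following scheme.

---

**Algorithm 1** AMIPGMls with an arbitrary inertial term

Fix $x^0\in\operatorname{dom}h$, $\theta\in[0,1)$, $\sigma\in(0,1-\theta)$, $\tau>1$ and $c,\gamma_{\max},L_{\max},\varepsilon>0$. For $k=0,1,2,\dots$:

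1. Choose $\xi_k\in\mathbb R^n$ and $\widehat L_k\in(0,L_{\max}]$. Set $\gamma=\min\{\gamma_{\max},c/\widehat L_k\}$.
2. Compute
$$\xi=\min\Big\{1,\frac{\theta\gamma\|G_\gamma(x^k)\|}{\|\xi_k\|+\varepsilon}\Big\}\xi_k,\qquad x^+=\operatorname{prox}_{\gamma h}\big(x^k-\gamma\nabla f(x^k)+\xi\big).$$
3. If (3) holds with $x=x^k$, set $x^{k+1}=x^+$ and $\gamma_k=\gamma$. Otherwise replace $\gamma$ by $\gamma/\tau$ and return to step 2.

---

By construction, every trial point satisfies (2). Put

$$\bar\gamma=\frac{2(1-\theta-\sigma)}{L},\qquad\gamma_{\min}=\min\Big\{\gamma_{\max},\frac c{L_{\max}},\frac{\bar\gamma}\tau\Big\}. \tag{7}$$

We begin with the descent estimate.

**Lemma 3.1** *Suppose Assumption 3.1 holds. If $x\in\operatorname{dom}h$ and $0<\gamma\le\bar\gamma$, then (2) implies (3).*

*Proof* Write $d=x^+-x$, $G=G_\gamma(x)$ and $\rho=\|d-\frac12\xi\|+\frac12\|\xi\|$. At $v=x-\gamma\nabla f(x)$, inequality (6) reads $\|\gamma G+d-\frac12\xi\|\le\frac12\|\xi\|$. The triangle inequality and (2) therefore give

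$$\|d\|\le\rho,\qquad\gamma\|G\|\le\rho,\qquad\|\xi\|\le\theta\rho .$$

Now apply (5) with $v=x-\gamma\nabla f(x)+\xi$ and $y=x$, and combine it with $\gamma$ times (4). The terms containing $\nabla f(x)$ cancel, leaving

$$\gamma\big(F(x)-F(x^+)\big)\ge\langle d-\xi,d\rangle-\tfrac{\gamma L}2\|d\|^2 .$$

Since $\langle d-\xi,d\rangle=\|d-\frac12\xi\|^2-\frac14\|\xi\|^2=\rho(\rho-\|\xi\|)$, we conclude that

$$\gamma\big(F(x)-F(x^+)\big)\ge\Big(1-\theta-\frac{\gamma L}2\Big)\rho^2\ge\sigma\rho^2\ge\sigma\gamma^2\|G\|^2. \qquad\square$$

Geometrically, (6) places the point $x-\gamma G$ in the ball with diameter $[x^+-\xi,\,x^+]$. The number $\rho$ is the greatest distance from $x$ to a point of this ball. The factorization is the classical formula for the power of $x$ with respect to its boundary sphere.

**Theorem 3.1** *Suppose Assumption 3.1 holds. Then every line search in Algorithm 1 terminates, with $\gamma_k\ge\gamma_{\min}$, and $\{F(x^k)\}$ is nonincreasing and convergent. Moreover,*

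$$\sum_{k=0}^\infty\|G_{\gamma_k}(x^k)\|^2<\infty,\qquad\lim_{k\to\infty}\|G_{\gamma_k}(x^k)\|=0, \tag{8}$$

*and, for every integer $N\ge0$,*

$$\min_{0\le k\le N}\|G_{\gamma_k}(x^k)\|^2\le\frac{F(x^0)-F_{\inf}}{\sigma\gamma_{\min}(N+1)}. \tag{9}$$

*In particular, an iterate with $\|G_{\gamma_k}(x^k)\|\le\epsilon$ occurs within $O(\epsilon^{-2})$ iterations.*

*Proof* Let $x^k\in\operatorname{dom}h$. By Lemma 3.1, only stepsizes larger than $\bar\gamma$ can be rejected. Thus the search terminates, either at its initial stepsize or at one larger than $\bar\gamma/\tau$. In both cases $\gamma_k\ge\gamma_{\min}$. By (3), $F_{\inf}\le F(x^{k+1})\le F(x^k)$, so the iterates remain in $\operatorname{dom}h$ and their values converge. Summing (3) gives

$$\sigma\gamma_{\min}\sum_{k=0}^N\|G_{\gamma_k}(x^k)\|^2\le F(x^0)-F_{\inf},$$

which implies (8) and (9). For the last claim, take $N=\lfloor(F(x^0)-F_{\inf})/(\sigma\gamma_{\min}\epsilon^2)\rfloor$. □

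Inequality (5) also gives the statements on cluster points in [12, Corollary 3.1 and Lemma 4.4].

**Corollary 3.1** *Under Assumption 3.1, every cluster point $\bar x$ of $\{x^k\}$ satisfies $0\in\nabla f(\bar x)+\partial h(\bar x)$.*

*Proof* Let $G_k=G_{\gamma_k}(x^k)$ and $z^k=x^k-\gamma_kG_k$. By (5),

$$h(y)\ge h(z^k)+\langle G_k-\nabla f(x^k),\,y-z^k\rangle\qquad\text{for all }y.$$

Since $G_k\to0$ and $\gamma_k\le\gamma_{\max}$, we have $z^k\to\bar x$ along any subsequence on which $x^k\to\bar x$. Lower semicontinuity then gives $h(y)\ge h(\bar x)-\langle\nabla f(\bar x),y-\bar x\rangle$ for all $y$. Thus $-\nabla f(\bar x)$ is a subgradient in the convex sense, and hence also in the limiting sense. □

## 4 AMIGls and Convergence Analysis

When $h=0$, the proximal operator is the identity and $G_\gamma=\nabla f$. Hence AMIGls is also an instance of Algorithm 1, with the same range of $\theta$ and $\sigma$ as in [12].

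**Theorem 4.1** *Let $f$ have an $L$-Lipschitz gradient and a finite infimum $f_{\inf}$. Then AMIGls is well defined, $\sum_k\|\nabla f(x^k)\|^2<\infty$, $\nabla f(x^k)\to0$, and*

$$\min_{0\le k\le N}\|\nabla f(x^k)\|^2\le\frac{f(x^0)-f_{\inf}}{\sigma\gamma_{\min}(N+1)}\qquad(N\ge0). \tag{10}$$

*In particular, an iterate with $\|\nabla f(x^k)\|\le\epsilon$ occurs within $O(\epsilon^{-2})$ iterations.*

*Proof* Take $h=0$ in Theorem 3.1. □

**Remark 4.1** Theorems 3.1 and 4.1 contain the two theorems of [12], including their constants. The bounds there have the form (9) and (10), with $\bar\gamma$ in (7) replaced as follows.

| Result | Upper bound on $\sigma$ | Value of $L\bar\gamma$ |
|---|---|---|
| AMIGls, [12, Lemma 3.2] | $1-\theta$ | $2(1-\theta-\sigma)/(1+\theta)^2$ |
| AMIPGMls, [12, Lemma 4.2] | $(1-4\theta-\theta^2)/2$ | $(1-\theta^2-2\sigma)/(1+\theta)^2$ |
| Both methods, Lemma 3.1 | $1-\theta$ | $2(1-\theta-\sigma)$ |

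The last row has the widest parameter range. It also has the largest threshold, because

$$2(1-\theta-\sigma)=(1-\theta^2-2\sigma)+(1-\theta)^2.$$

The second row shows the constant stated in [12, Lemma 4.2]. The proof given there arrives instead at $(1-4\theta-\theta^2-2\sigma)/(1-\theta)^2$, which can be smaller. For the values $\theta=0.22$ and $\sigma=10^{-4}$ used in the experiments of [12], the derived constant is about $0.117$, the stated one is about $0.639$, and ours is about $1.560$. Lemma 3.1 thus also justifies the stated constant.

**Remark 4.2** The condition $\sigma<1-\theta$ is necessary for (2) to imply (3) in general. Take $h=0$, $f=\frac L2\|\cdot\|^2$, $x\ne0$ and $\xi=\theta\gamma\nabla f(x)$. Then

$$f(x)-f(x^+)=\Big(1-\theta-\frac{\gamma L}2(1-\theta)^2\Big)\gamma\|\nabla f(x)\|^2,$$

so (3) fails for every $\gamma>0$ if $\sigma\ge1-\theta$. The same example with $\xi=0$ shows that the first line search of AMIPGMls need not terminate if $\sigma\ge1$. Although [12, Algorithm 2] lists only $\sigma>0$, its convergence theorem therefore needs a restriction on $\sigma$, which it inherits from [12, Lemma 4.2].

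## 5 Conclusion

Both convergence theorems of Wang and Shao follow from Lemma 3.1 and a summation. Measuring every term against the single length $\rho$ removes the two-sided estimate of the inertial step, the separate bound on the cross term, the auxiliary condition $\gamma\le1/L$ and the second proof for smooth objectives. It also shows that the composite method converges for all values of $\theta$ and $\sigma$ allowed in the smooth method.
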